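# Nonuniform Consensus Optimization Below Lipschitz Smoothness: Tight Communication Complexity on Every Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many communication rounds $n$ nodes need to minimize the average of their convex functions when only the average is assumed to have a $\nu$-Hölder gradient. For $\nu=1$, the lack of local regularity is known to cost a logarithmic factor. We show that for every $\nu<1$ it costs a factor polynomial in $n$, with an exponent that does not decay as $\nu\to1$. On every connected graph, the dimension-free complexity for small $\varepsilon$ is $\Theta(\sqrt{\mathcal C(G)}\,\varepsilon^{-1/(1+\nu)})$, where $\mathcal C(G)$ is an optimized commute time. The network factor is $\sqrt n$ on expanders and $\sqrt{n\log n}$ on the square grid. Over time-varying networks with condition number $\chi$, it is $\chi\sqrt n$. The lower bounds hold for arbitrary randomized protocols with messages of polynomial length, even if each node knows its function completely.

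## 1 Introduction

In consensus optimization, node $i$ of a network holds a convex function $f_i:\mathbb R^d\to\mathbb R$, and the nodes exchange messages with their neighbors to solve
$$\min_{\|x\|\le R} f(x),\qquad f=\frac1n\sum_{i=1}^n f_i. \tag{1}$$
The cost is the number of synchronous rounds.

The *uniform* theory imposes the same regularity on every $f_i$. The *nonuniform* theory asks what is achievable in terms of the regularity of $f$, which is what a centralized method sees. We assume only that, for some $\nu\in[0,1]$,
$$\|g-g'\|\le H_g\|x-x'\|^\nu\qquad\text{for all }x,x'\in\mathbb R^d,\ g\in\partial f(x),\ g'\in\partial f(x'), \tag{2}$$
with $0^0=1$. The target error is $\varepsilon H_gR^{1+\nu}$.

For Lipschitz gradients, nonuniformity costs a logarithm. The lower bounds of Kovalev, Kupavskii, Rogozin and Yarmoshik [10] and of Yarmoshik and Klimenko [17] show that this logarithm is necessary. It arises because the time to cross a network can exceed its spectral prediction by a factor $\log n$. We show that this picture is special to $\nu=1$. Below that exponent, the crossing time no longer governs the complexity.

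### 1.1 Contribution

Let $N_G$ be the dimension-free round complexity on a graph $G$ (Section 3.2), and let $\Delta$ be the diameter. The invariant $\mathcal C(G)$ of Definition 4 is a semidefinite relaxation of the least maximal commute time of a reversible random walk on $G$. Throughout, $n\ge2$ and $\varepsilon$ is below a small absolute constant. Implicit constants in the theorems are absolute.

**Theorem 1 (every graph).** *There is an absolute constant $c_1$ such that, for every connected graph $G$, every $\nu\in[0,1)$ and every $\varepsilon\le n^{-c_1/(1-\nu)}$,*
$$N_G=\Theta\Big(\sqrt{\mathcal C(G)}\;\varepsilon^{-1/(1+\nu)}\Big).$$
*The upper bound holds without the restriction on $\varepsilon$. For $\nu=1$, in contrast, $N_G=\Theta(\Delta\,\varepsilon^{-1/2})$.*

The network factor therefore jumps at $\nu=1$.

| Network | Factor for $\nu=1$ | Factor for every $\nu<1$ |
|---|---|---|
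| complete graph, star | $1$ | $\sqrt n$ |
| bounded-degree expander, hypercube | $\log n$ | $\sqrt n$ |
| cubic grid | $n^{1/3}$ | $\sqrt n$ |
| square grid | $\sqrt n$ | $\sqrt{n\log n}$ |
| path | $n$ | $n$ |

On the complete graph we also obtain the crossover to the centralized rate.

**Theorem 2 (complete graph).** *For every $\nu\in[0,1]$,*
$$N_{K_n}=\Theta\Big(\min\big\{\sqrt n\,\varepsilon^{-1/(1+\nu)},\ \varepsilon^{-2/(1+3\nu)}\big\}\Big).$$

The two terms agree at $n=n_\varepsilon:=\varepsilon^{-2(1-\nu)/((1+\nu)(1+3\nu))}$. With more than $n_\varepsilon$ machines, unlimited local computation saves at most a constant factor over exchanging one gradient per round.

**Theorem 3 (time-varying networks).** *Let $\chi\ge9$, $n\ge2\chi$ and $\nu\in[0,1]$. The worst-case complexity over $n$-node sequences with condition number at most $\chi$ is*
$$\Theta\big(\chi\sqrt n\,\varepsilon^{-1/(1+\nu)}\big)\ \text{ if } n\le n_\varepsilon,\qquad \Theta\big(\chi\log n\cdot\varepsilon^{-2/(1+3\nu)}\big)\ \text{ if } n\ge(n_\varepsilon+\chi)^2.$$

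The second regime is the analogue of the bound of [17]. The first is empty when $\nu=1$, but for $\nu<1$ it covers all sufficiently small $\varepsilon$.

## 2 Related Work

For uniformly smooth and strongly convex functions, the optimal network factor is $\sqrt\chi$ on static networks [15] and $\chi$ on time-varying ones [9]. Mudag [18] attains the static rate in terms of the global condition number, up to logarithms. The results of [10, 17] show that a logarithm must remain. Our time-varying network is a weighted variant of the rotating stars of [9] and of their combination with an expander in [17].

For uniformly Lipschitz functions, the optimal rates are $\sqrt\chi/\varepsilon$ [11, 16] and $\chi/\varepsilon$ [8]. Under a global Lipschitz assumption, Scaman et al. [16] proved an $\Omega(\Delta/\varepsilon)$ lower bound, building on [1], and an $O(\Delta d^{1/4}/\varepsilon)$ upper bound. They left the optimal rate open. All these lower bounds restrict algorithms to linear spans of oracle responses. Centralized minimization under (2) takes $O(\varepsilon^{-2/(1+3\nu)})$ subgradient calls [12], even with slightly inexact subgradients [6].

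We use several established ideas:

- Our algorithm restarts the Chambolle–Pock iteration [4], which was applied to networks in [11, 16]. On time-varying networks it uses error feedback, as in [8, 9].
- We smooth hard instances by infimal convolution, as in [7].
- We hide a path in a tree, as in pointer chasing [14].

The square root of commute time also appears in quantum walk search [2].

## 3 Preliminaries

### 3.1 Basic Definitions

**Normalization.** We rescale so that $R=H_g=1$ and absorb $1/n$ into the local functions, so $f=\sum_i f_i$. Let $x^*$ minimize $f$ on the unit ball, with value $f^*$. Condition (2) gives
$$f(x+h)-f(x)-\langle g,h\rangle\le\|h\|^{1+\nu},\qquad g\in\partial f(x). \tag{3}$$
The left side is a sum of nonnegative local terms. Hence (3) also holds for every partial sum $\sum_{i\in I}f_i$.

**Networks.** We write $\rho(i,j)$ for graph distance, fix a root $o$, and put $J=\mathbf 1\mathbf 1^\top/n$. A time-varying network is a sequence of graphs with symmetric positive semidefinite matrices $W^{(t)}$ whose off-diagonal entries are supported on the edges. Each has kernel $\operatorname{span}(\mathbf 1)$ and nonzero eigenvalues in $[\underline\lambda,\bar\lambda]$. The condition number is $\chi=\bar\lambda/\underline\lambda$.

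A product of $k$ matrices $I-W^{(t)}/\bar\lambda$ is within $e^{-k/\chi}$ of $J$ in operator norm. For $k>\chi\log n$ all its entries are nonzero. Thus a *flood*, which delivers one vector from every node to every other node, takes $O(\chi\log n)$ rounds. On a static graph it takes $\Delta$ rounds.

**Causality.** We write $(j,s)\prec(i,t)$ if information held by $j$ after round $s$ can be at $i$ after round $t-1$. This includes $j=i$, $s<t$. On a static graph it means $t-s>\rho(i,j)$.

**Definition 4.** A *generalized walk* on $G$ consists of a symmetric matrix $0\preceq A\preceq I$ of any finite size, a unit vector $\psi$ spanning $\ker A$, and vectors $\beta_1,\dots,\beta_n$ such that
$$\langle\psi,\beta_i\rangle=1,\qquad \langle\beta_i,A^t\beta_j\rangle=0\quad\text{for }0\le t<\rho(i,j). \tag{4}$$
Its commute times are $R_{ij}=\langle\beta_i-\beta_j,A^+(\beta_i-\beta_j)\rangle$. The invariant $\mathcal C(G)$ is the infimum of $\max_{i,j}R_{ij}$ over generalized walks.

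The $\beta_i$ are orthogonal and have norm at least one, so $\mathcal C(G)\ge2$.

An irreducible reversible chain on $G$ with stationary law $\pi$ gives a generalized walk. Take $A$ to be half its normalized Laplacian, $\psi=\sqrt\pi$ and $\beta_i=\mathbf e_i/\sqrt{\pi_i}$. Then $R_{ij}$ is twice the usual commute time. Hence $\mathcal C(G)\le2\mathcal H(G)$, where $\mathcal H(G)$ is the infimum of the maximal commute time over such chains.

**Two classical inequalities.** The little Grothendieck inequality [13] states that if $\Gamma\succeq0$ has diagonal entries at most $\mathcal R$, then for all vectors $v_i$,
$$\sum_{i,j}\Gamma_{ij}\langle v_i,v_j\rangle\le\frac\pi2\mathcal R\max_{\pm}\Big\|\sum_i\pm v_i\Big\|^2. \tag{5}$$

For $q$ a power of two, let $w_1,\dots,w_{q-1}:[q]\to\{\pm1\}$ be the nonconstant Walsh functions in Paley order. Each sums to zero. The Walsh–Carleson theorem [3] gives an absolute constant $C$ such that, for all real $\zeta_k$,
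$$\sum_{i=1}^q\max_t\Big|\sum_{k\le t}\zeta_kw_k(i)\Big|^2\le Cq\sum_k\zeta_k^2. \tag{6}$$

### 3.2 Computation Model

Each node knows its function completely, has unlimited computing power, and may use shared randomness. In each round it sends arbitrary messages to its neighbors, at most $B$ bits in total. Its output is a $B$-bit description of a point of the unit ball. A protocol succeeds if, with probability at least $2/3$, every output $x$ satisfies $f(x)-f^*\le\varepsilon$. So that subgradients can be written down, we assume those of each $f_i$ at the origin have norm at most $2^d$.

The *dimension-free complexity* $N_{\mathcal G}$ of a network $\mathcal G$ is the least $N$ with the following property. For some polynomial $B(d)$ and every $d$, an $N$-round protocol succeeds on all instances in dimension $d$. The polynomial may depend on the network, on $\nu$ and on $\varepsilon$.

In the lower bounds, nodes may know the whole network sequence. The time-varying algorithm needs only identifiers, $n$, $\underline\lambda$, $\bar\lambda$ and each node's current row of $W^{(t)}$.

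## 4 Main Result

Every generalized walk yields an algorithm (Section 4.1). Conversely, vectors that are orthogonal at causally related points yield a hard instance (Section 4.2). A separation argument shows that these two objects are dual, which is why the bounds match (Section 4.3).

The reason for the jump at $\nu=1$ is visible in the hard instance. Over a very small range of gradients the local curvatures add up, while over the remaining range they act in nearly orthogonal directions. A Lipschitz bound on $\nabla f$ pays in full for the small range. A Hölder bound does not.

### 4.1 Algorithm

Put $\alpha=\nu/(1+\nu)\le1/2$. By optimality, we can choose $p_i^*\in\partial f_i(x^*)$ with $\langle\sum_ip_i^*,x-x^*\rangle\ge0$ on the unit ball.

**Claim 5.** *Let $\|x\|\le1$, $f(x)-f^*\le\delta$ and $p_i\in\partial f_i(x)$. Then $\|\sum_{i\in I}(p_i-p_i^*)\|\le2\delta^\alpha$ for every $I\subseteq[n]$.*

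*Proof.* Let $D_I(x)=\sum_{i\in I}[f_i(x)-f_i(x^*)-\langle p_i^*,x-x^*\rangle]$. This function is nonnegative everywhere, and $D_I(x)\le D_{[n]}(x)\le\delta$. By (3),
$$0\le D_I(x+h)\le\delta+\Big\langle\sum_{i\in I}(p_i-p_i^*),h\Big\rangle+\|h\|^{1+\nu}.$$
Minimize over $\|h\|=\delta^{1/(1+\nu)}$. ∎

**Lemma 6.** *A generalized walk with $\max R_{ij}\le\mathcal R$ gives*
$$N_G=O\big(\sqrt{\mathcal R}\,\varepsilon^{-1/(1+\nu)}+\Delta\log(1/\varepsilon)\big).$$
*On time-varying networks, $O(\chi\sqrt n\,\varepsilon^{-1/(1+\nu)})$ rounds suffice.*

*Proof.* In the time-varying case, use $A=I-J$, $\psi=\mathbf 1/\sqrt n$, $\beta_i=\sqrt n\,\mathbf e_i$ and $\mathcal R=2n$.

*One stage.* Suppose all nodes know a feasible $x$ with $f(x)-f^*\le\delta$. They choose $p_i\in\partial f_i(x)$ and flood them. Set $\tilde f_i=f_i-\langle p_i,\cdot\rangle$ for $i\ne o$. Let $\tilde f_o$ be $f_o+\langle\sum_{i\ne o}p_i,\cdot\rangle$ plus the indicator of the unit ball.

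Our variable $u$ lies in the tensor product of the space of $A$ with $\mathbb R^d$. Write
$$u^i=(\beta_i^\top\otimes I)u,\qquad F(u)=\sum_i\tilde f_i(u^i).$$
The point $u^*=\psi\otimes x^*$ satisfies $Au^*=0$, $\|u^*\|\le1$ and $F(u^*)=f^*$. Starting from $u_0=Z_0=Z_{-1}=0$, perform $T$ steps of
$$u_t=\operatorname{prox}_{F/\sigma}(u_{t-1}-2Z_{t-1}+Z_{t-2}),\qquad U_t=u_1+\dots+u_t. \tag{7}$$

On a static graph, take $Z_t=AU_t$. The proximal step subtracts $\sigma^{-1}\sum_j\beta_j\otimes g_{j,t}$, where $g_{j,t}\in\partial\tilde f_j(u_t^j)$. By induction,
$$u_t=\sum_{s\le t}\sum_j P_{t,s}(A)\beta_j\otimes g_{j,s}$$
for fixed polynomials with $\deg P_{t,s}\le t-s$. By (4), $u_t^i$ involves $g_{j,s}$ only when $\rho(i,j)\le t-s$. So if all nodes forward these vectors, node $i$ finds $g_{i,t}$ by one proximal step on $\tilde f_i$. Each iteration takes one round.

On a time-varying network, let $Q_t$ be the product of the next $\lceil2\chi\rceil$ matrices $I-W^{(\cdot)}/\bar\lambda$, so that $\|Q_t-J\|\le1/7$. Take
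$$Z_t=Z_{t-1}+(I-Q_t)(U_t-Z_{t-1}).$$
The error $E_t=AU_t-Z_t$ is orthogonal to $\mathbf 1$ and satisfies $E_t=(Q_t-J)(E_{t-1}+Au_t)$. Therefore $\sum_t\|E_t\|^2\le\frac1{36}\sum_t\|u_t\|_A^2$. In both cases, with $E_t=0$ in the static one,
$$\sum_{t=1}^T\langle2E_{t-1}-E_{t-2},u_t-u^*\rangle\le\frac12\sum_{t=1}^T\|u_t\|_A^2. \tag{8}$$

*Progress in a stage.* Optimality in (7) gives
$$F(u_t)-f^*\le\sigma\big\langle u_{t-1}-u_t-A(U_{t-1}+u_{t-1})+2E_{t-1}-E_{t-2},\ u_t-u^*\big\rangle.$$
We sum this inequality using (8) and the identities
$$2\sum_t\langle u_{t-1}-u_t,u_t-u^*\rangle=\|u^*\|^2-\|u_T-u^*\|^2-\sum_t\|u_t-u_{t-1}\|^2,$$
$$2\sum_t\langle A(U_{t-1}+u_{t-1}),u_t\rangle=\|U_T\|_A^2+\sum_t\|u_t\|_A^2-\|u_T\|_A^2-\sum_t\|u_t-u_{t-1}\|_A^2.$$
Put $\bar u=U_T/T$ and $\lambda=\sigma T$. Since $A\preceq I$, $Au^*=0$ and $F$ is convex, we obtain
$$F(\bar u)+\frac\lambda2\|\bar u\|_A^2\le f^*+\frac\lambda{2T^2}. \tag{9}$$

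The root floods the feasible point $x^+=\bar u^o$. Choose $p_i^+\in\partial f_i(x^+)$, and put $v_i=p_i^+-p_i$ and $\Gamma_{ij}=\langle\beta_i-\beta_o,A^+(\beta_j-\beta_o)\rangle$. By convexity, and because $\beta_i-\beta_o\perp\ker A$,
$$f(x^+)\le F(\bar u)+\sum_{i\ne o}\langle v_i,\bar u^o-\bar u^i\rangle\le F(\bar u)+\frac\lambda2\|\bar u\|_A^2+\frac1{2\lambda}\sum_{i,j}\Gamma_{ij}\langle v_i,v_j\rangle.$$
Let $\delta'=\max\{\delta,f(x^+)-f^*\}$. By Claim 5, every signed sum of the $v_i$ has norm at most $8\delta'^\alpha$. So (5) and (9) give
$$f(x^+)-f^*\le\frac\lambda{2T^2}+\frac{16\pi\mathcal R\,\delta'^{2\alpha}}\lambda.$$
Choose $\lambda=64\pi\mathcal R\delta^{2\alpha-1}$ and $T=\lceil21\sqrt{\mathcal R}\,\delta^{-1/(1+\nu)}\rceil$. The right side is at most $(\delta+\delta')/4$, which forces $f(x^+)-f^*\le\delta/2$.

*Total cost.* Start from a minimizer of $\langle g,\cdot\rangle$ on the ball, where $g\in\partial f(0)$ is obtained by a flood. By (3), its error is at most one. The stage lengths grow geometrically and each stage uses two floods. This gives the stated bounds.

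*Finite messages.* Once the $p_i$ are chosen, a stage consists of linear and proximal maps whose Lipschitz constants are independent of $d$ and of the instance. All transmitted vectors, and the Lipschitz constant of $f$ on the ball, are $O(2^d)$ for a fixed network and accuracy. Rounding to polynomially many bits therefore adds at most $\delta/10$ to the error of a stage, which changes only the constants. ∎

### 4.2 Objective Construction

Fix a network and integers $t_0,N\ge0$ and $m>t_0+N$. Consider vectors $b$, $y$ and *labels* $\ell_{i,t}$, for $i\in[n]$ and $1\le t\le m$, in a Euclidean space. Let $\mathcal K_i^0$ be the convex hull of the prefix sums $\sum_{s\le t}\ell_{i,s}$, $0\le t\le m$. Put $V=\sum_{i,t}\|\ell_{i,t}\|^2$, and let $q$ be the number of nodes with a nonzero label.

**Definition 7.** These vectors form a *hard family* with parameters $\gamma,M>0$ if the following hold for an absolute constant $c_0\ge1$.

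- **(H1)** $\ell_{j,s}\perp\ell_{i,t}$ whenever $(j,s)\prec(i,t)$.
- **(H2)** $b\perp\ell_{i,t}$ for $t>t_0$. The vector $b'=\sum_{i,t}\ell_{i,t}-b$ is orthogonal to $b$ and to all $\ell_{i,t}$ with $t\le t_0+N$.
- **(H3)** $y$ is a unit vector orthogonal to all labels, and $\langle b,y\rangle\ge\gamma$.
- **(H4)** $\|\sum_iu_i\|\le c_0(\sum_i\|u_i\|^2)^{1/2}+M$ whenever $u_i\in\mathcal K_i^0-\mathcal K_i^0$.

**Lemma 8.** *There is an absolute constant $c>0$ such that a hard family implies $N_{\mathcal G}>N$ for*
$$\varepsilon\le c\,\gamma^{1+\nu}\min\big\{V^{-(1+\nu)/2},\ (qV)^{-\nu}M^{\nu-1}\big\}. \tag{10}$$

*Proof.* Fix the polynomial $B(d)$. Every $o(1)$ refers to $d\to\infty$ with the family fixed.

*The instance.* Let $K=\lceil2md^4(B+1+\log d)\rceil$ and choose a uniform path $\pi\in[K]^m$. Give node $i$ a $K$-ary tree of depth $m$. Its vertex $\pi_{\le t}$ carries $\ell_{i,t}$. Every other vertex at depth $t$ carries a *decoy* of the same norm, orthogonal to the family and to all other decoys of all nodes.

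Let $\mathcal K_i$ be the convex hull of the sums along paths starting at the root, including the empty path. An element of $\mathcal K_i$ is an element of $\mathcal K_i^0$ plus a combination of node $i$'s decoys. So (H4) also holds for the sets $\mathcal K_i$.

Map everything to $\mathbb R^d$ by a matrix $\Phi$ with independent $N(0,1/d)$ entries. With $\lambda=\gamma/V$, define
$$f_i(x)=\max_{g\in\Phi\mathcal K_i}\Big\{\langle g,x\rangle-\frac\lambda2\|g\|^2\Big\}-\frac1n\langle\Phi b,x\rangle.$$
There are polynomially many path sums. By Gaussian concentration, with probability $1-o(1)$ the map $\Phi$ preserves all inner products among them and $b,y$ up to $o(1)$. By bilinearity this extends to the convex hulls. The next two steps take place on this event.

*Regularity.* Up to a constant vector, $\nabla f_i(x)$ is the projection of $x/\lambda$ onto $\Phi\mathcal K_i$. For two points at distance $r$, let $u_i$ be the difference of the local gradients. Put $U=\|\sum_iu_i\|$ and $s^2=\sum_i\|u_i\|^2$. Then
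$$\lambda s^2\le Ur,\qquad U\le\sqrt q\,s,\qquad U\le c_0s+2M,\qquad s\le3\sqrt V.$$
The first inequality is firm nonexpansiveness of projections. The last holds because, by (H1), the labels of one node are orthogonal.

If $U\le4M$, we combine this with $U\le qr/\lambda$ to get $U\le(qr/\lambda)^\nu(4M)^{1-\nu}$. Otherwise $U\le2c_0s$, and so $U\le\min\{4c_0^2r/\lambda,\ 6c_0\sqrt V\}$. Thus $f$ satisfies (2) with constant
$$H=C\lambda^{-\nu}\max\big\{q^\nu M^{1-\nu},\ V^{(1-\nu)/2}\big\}.$$

*The gap.* By (H3), $f(\Phi y/\|\Phi y\|)\le-\gamma+o(1)$. Choosing the full path $\pi$ in each maximum gives $f(x)\ge\langle\Phi b',x\rangle-\gamma/2-o(1)$. Hence
$$f(x)-f^*\ge\gamma/2+\langle\Phi b',x\rangle-o(1). \tag{11}$$
It remains to show that the output $x$ of any $N$-round protocol has $\langle\Phi b',x\rangle\to0$ in probability. The instance $f_i/H$ then proves the lemma.

*A reference law for transcripts.* Fix the protocol's randomness. Give node $i$ the vector $\Phi b$ and its *table*, which lists the images of all vectors in its tree. Number the rounds $t_0+1,\dots,t_0+N$, and treat the output as a message of round $t_0+N+1$. All other rounds in $[m]$ have empty messages.

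Let $\mu_i$ be the law of table $i$, which is a product of Gaussians. Condition on $\pi$ and on the images of the family. The tables are then independent, and table $i$ has law $\mu_i$ with its entries along $\pi$ fixed.

Given a transcript, let $\mathcal A_i^t$ be the set of tables for which node $i$, on receiving the transcript's messages, sends the transcript's messages in rounds $1,\dots,t$. Let $F_i^{t,s}$ be the $\mu_i$-probability of $\mathcal A_i^t$ when the first $s$ entries along $\pi$ are fixed to $\Phi\ell_{i,1},\dots,\Phi\ell_{i,s}$. The true conditional probability of the transcript is $\prod_iF_i^{m,m}$. When the denominators are positive, it factors as
$$\prod_iF_i^{m,m}=\prod_{i,t}\kappa_{i,t}L_{i,t},\qquad \kappa_{i,t}=\frac{F_i^{t,t-1}}{F_i^{t-1,t-1}},\qquad L_{i,t}=\frac{F_i^{t,t}}{F_i^{t,t-1}}. \tag{12}$$

The numbers $\kappa_{i,t}$ sum to one over the possible messages of node $i$ in round $t$. Let $\mathbb Q$ be the joint law in which messages are drawn with these probabilities, with a fixed message if the denominator vanishes. Under $\mathbb Q$, the messages defining $\mathcal A_i^t$ depend only on $\Phi b$, on $\pi_{<t}$, on fresh randomness, and on the $\Phi\ell_{j,s}$ with $(j,s)\prec(i,t)$.

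Orthogonal vectors have independent Gaussian images. By (H2), the output is therefore independent of $\Phi b'$ under $\mathbb Q$, and $\mathbb E_{\mathbb Q}\langle\Phi b',x\rangle^2\le\|b'\|^2/d$.

*The true law is close to $\mathbb Q$.* For $t\le t_0$ we have $L_{i,t}=1$. For $t>t_0$, condition under $\mathbb Q$ on $\Phi b$, $\pi_{<t}$, node $i$'s earlier label images, and the messages defining $\mathcal A_i^t$. By (H1) and (H2), the pair $(\pi_t,\Phi\ell_{i,t})$ still has its prior law.

Consider $\mu_i$ with its first $t-1$ path entries fixed. Conditioning it on $\mathcal A_i^t$ has relative entropy $\log(1/F_i^{t,t-1})$. The entries at the $K$ children of $\pi_{<t}$ are independent, so their marginal relative entropies sum to at most this amount. Moreover, $L_{i,t}$ is the posterior-to-prior density of child $\pi_t$, evaluated at $\Phi\ell_{i,t}$. Pinsker's inequality thus bounds the conditional expectation by
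$$\mathbb E_{\mathbb Q}|L_{i,t}-1|\le\sqrt{2\log(1/F_i^{t,t-1})/K}. \tag{13}$$

Call step $(i,t)$ *good* if $\kappa_{i,t}\ge2^{-B}/d$ and $L_{i,t}\ge1-1/d$. Suppose all earlier steps of node $i$ are good. The first condition fails with probability at most $1/d$. If it holds, then $F_i^{t,t-1}\ge(2^{-B-1}/d)^m$. By (13), Markov's inequality and the choice of $K$, the second condition then fails with probability at most $1/d$.

So all steps are good with $\mathbb Q$-probability at least $1-2nm/d$. On that event, (12) shows that the true law dominates $(1-1/d)^{nm}\mathbb Q$. The total variation distance is at most $3nm/d=o(1)$. Together with (11), this completes the proof. ∎

### 4.3 A Hard Family on Every Graph

**Claim 9.** *There is a real symmetric $n\times n$ matrix polynomial $S(z)$ such that:*

- *$\deg S_{ij}\le\rho(i,j)$, and $S(z)\succeq0$ on $[0,1]$;*
- *$S(0)$ is a weighted Laplacian of trace $2$;*
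- *$\mathbf 1^\top S'(0)\mathbf 1\ge\mathcal C(G)/5$.*

*Proof.* Consider the convex cone generated by the points $(0,r)$ with $r\ge0$ and by
$$\Big((z^tv_iv_j)_{i<j,\ 1\le t\le\rho(i,j)},\ \big((v_i-v_o)^2\big)_{i\ne o}\Big),\qquad z\in(0,1],\ v\in\mathbb R^n.$$
Let $X$ be the point whose first block is $-1$ for $t=1$ and $0$ for $t>1$, and whose second block is constantly $\mathcal C(G)/5$.

Suppose $X$ were a sum of generators $(z_k,v^k)$ and a point $(0,r)$. Then
$$A=\operatorname{diag}(0,z_1,z_2,\dots),\qquad \beta_i=(1,\sqrt{z_1}v_i^1,\sqrt{z_2}v_i^2,\dots)$$
would satisfy (4), with $R_{io}\le\mathcal C(G)/5$ for all $i$. This would give $\max R_{ij}\le4\mathcal C(G)/5$, which is impossible.

Hence some nonzero linear functional is nonnegative on the cone and nonpositive at $X$. Write its coefficients as $2(S_t)_{ij}$ and $a_i$, where each $S_t$ is symmetric and $(S_t)_{ij}=0$ for $t>\rho(i,j)$. The two sign conditions say that $a_i\ge0$, that
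$$S(z):=\sum_{i\ne o}a_i(\mathbf e_i-\mathbf e_o)(\mathbf e_i-\mathbf e_o)^\top+\sum_{t\ge1}z^tS_t\succeq0,$$
and that $\mathbf 1^\top S_1\mathbf 1\ge\frac15\mathcal C(G)\sum_ia_i$.

If all $a_i$ vanished, $S(z)$ would be positive semidefinite with zero diagonal, and the functional would be zero. We may therefore normalize $\sum_ia_i=1$. ∎

**Lemma 10.** *For $m\ge12n\Delta^4$, there is a hard family on $G$ with*
$$N=m-2\Delta-1,\qquad V=2m,\qquad M=4\Delta\sqrt n,\qquad \gamma=\sqrt{\mathcal C(G)/(40m)}.$$

*Proof.* The diagonal of $S$ is constant, so $\|S(z)\|\le2$ on $[0,1]$. Markov's polynomial inequality gives $\|S'(z)\|\le4\Delta^2$ there. Since $S(0)$ is a Laplacian,
$$S(z)\preceq S(0)+4\Delta^2zI\preceq2\operatorname{diag}S(0)+4\Delta^2zI. \tag{14}$$

Substitute $z=|1-e^{\mathrm i\theta}|^2/4$. In $L^2(d\theta/2\pi;\mathbb C^n)$, regarded as a real Hilbert space, put
$$\ell_{i,t}=e^{\mathrm it\theta}S(z)^{1/2}\mathbf e_i,\qquad \xi_t=\frac{e^{\mathrm it\theta}S(z)^{1/2}\mathbf 1}{1-e^{\mathrm i\theta}}.$$
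Then $\sum_i\ell_{i,t}=\xi_t-\xi_{t+1}$ and $V=2m$. The inner products of labels are Fourier coefficients of $S_{ij}(z)$, a trigonometric polynomial of degree at most $\rho(i,j)$. This is (H1).

Since $S(0)\mathbf 1=0$, we can write $S(z)\mathbf 1=z\,r(z)$ with $\deg r<\Delta$. Two facts follow.

- The products $\langle\xi_t,\ell_{j,s}\rangle$ are Fourier coefficients of $(1-e^{-\mathrm i\theta})r_j(z)/4$. They vanish for $|t-s|>\Delta$ and sum to zero over $t$.
- The products $\langle\xi_t,\xi_s\rangle$ are Fourier coefficients of $\varphi(\theta)=\mathbf 1^\top r(z)/4$. This polynomial has degree less than $\Delta$. By (14) it satisfies $0\le\varphi\le n\Delta^2$, and $\varphi(0)\ge\mathcal C(G)/20\ge1/10$.

Take $b=\xi_1$, so that $b'=-\xi_{m+1}$. Then (H2) holds with $t_0=\Delta+1$.

The vector $Y=\sum_{t=1-\Delta}^{m+\Delta}\xi_t$ is orthogonal to all labels and has $\langle Y,b\rangle=\varphi(0)$. Also
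$$\|Y\|^2\le(m+2\Delta)\varphi(0)+n\Delta^4\le2m\varphi(0).$$
So $y=Y/\|Y\|$ satisfies (H3).

Finally, an element of $\mathcal K_i^0-\mathcal K_i^0$ has the form $u_i=\sum_ta_{i,t}\ell_{i,t}$, where $a_i$ is a difference of two nonincreasing sequences in $[0,1]$. Extended by zeros, it has total variation at most $4$. By (14) and Parseval's identity,
$$\Big\|\sum_iu_i\Big\|^2\le2\sum_i\|u_i\|^2+\Delta^2\sum_{i,t}(a_{i,t}-a_{i,t-1})^2\le2\sum_i\|u_i\|^2+16n\Delta^2.$$
This gives (H4). ∎

### 4.4 Graph Construction for Time-Varying Networks

Choose $q\ge2$ *active* nodes, with $q$ a power of two. For $k\ge0$, give active node $i$ the sign $s_{ik}=w_{1+(k\bmod(q-1))}(i)$. Call a network *$(q,\tau)$-separating* if $(j,k\tau)\not\prec(i,(k+1)\tau)$ whenever $s_{ik}\ne s_{jk}$. For example, a static graph is $(q,\tau)$-separating if its active nodes are at mutual distance at least $\tau$.

**Lemma 11.** *On a $(q,\tau)$-separating network, for every $\nu\in[0,1]$,*
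$$N_{\mathcal G}=\Omega\Big(\tau\min\big\{\sqrt q\,\varepsilon^{-1/(1+\nu)},\ \varepsilon^{-2/(1+3\nu)}\big\}\Big).$$

*Proof.* Let $\xi_k,h_k$, $0\le k\le L$, be orthonormal. For active $i$ and $1\le k\le L$, put
$$\ell_{i,k\tau}=(\xi_{k-1}-s_{i,k-1}h_{k-1})-(\xi_k+s_{ik}h_k).$$
All other labels are zero, and $m=L\tau$. Labels at times more than $\tau$ apart are orthogonal, and $\langle\ell_{j,k\tau},\ell_{i,(k+1)\tau}\rangle=s_{ik}s_{jk}-1$. This gives (H1).

The signs are balanced, so the labels sum to $q(\xi_0-\xi_L)$. Conditions (H2) and (H3) hold with
$$b=q\xi_0,\quad t_0=\tau,\quad N=(L-1)\tau-1,\quad y=\frac{\sum_k\xi_k}{\sqrt{L+1}},\quad \gamma=\frac q{\sqrt{L+1}}.$$
Here $V=4qL$.

For (H4), write $u_i=\sum_ka_{ik}\ell_{i,k\tau}$, where $a_i$ again has variation at most $4$. The $\xi$-component of $\sum_iu_i$ has norm at most $4q$. Its $h_k$-coordinate is $-\sum_ic_{ik}s_{ik}$, where $c_{ik}=a_{ik}+a_{i,k+1}$.

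Fix one period $I$ of the signs and a unit vector $\zeta\in\mathbb R^I$. Summation by parts gives
$$\Big|\sum_{k\in I}c_{ik}s_{ik}\zeta_k\Big|\le\Big(\max_I|c_i|+\operatorname{var}_Ic_i\Big)\max_t\Big|\sum_{k\in I,\,k\le t}s_{ik}\zeta_k\Big|.$$
Also, $\max_I|c_i|$ is at most the root mean square of $c_i$ on $I$ plus $\operatorname{var}_Ic_i$. Sum over $i$, apply Cauchy–Schwarz and (6), and maximize over $\zeta$. The result is
$$\sum_{k\in I}\Big(\sum_ic_{ik}s_{ik}\Big)^2\le C\sum_i\Big(\sum_{k\in I}c_{ik}^2+q(\operatorname{var}_Ic_i)^2\Big).$$
Summed over all periods, this is at most $C(\sum_i\|u_i\|^2+64q^2)$. So (H4) holds with $M=\Theta(q)$.

The right side of (10) is now of order $\min\{(\sqrt q/L)^{1+\nu},\ L^{-(1+3\nu)/2}\}$. Taking the largest admissible $L$ proves the lemma. ∎

**Lemma 12.** *Let $\chi\ge9$, $r=\lfloor\chi/9\rfloor$ and $n\ge3(q+2r)$. There is a $(q,\tau)$-separating sequence on $n$ nodes with condition number at most $\chi$ and $\tau=\lfloor r\log\frac n{q+2r}\rfloor$.*

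*Proof.* At time $k\tau$, let $U_+$ and $U_-$ be the two sign classes. In each of the next $\tau$ rounds, do the following.

1. Let $O$ be the complement of $U_+\cup U_-$. Put a clique on $O$ with edge weights $r/|O|$.
2. Choose disjoint sets $B_\pm\subset O$ of $\lceil|U_\pm|/r\rceil$ centers.
3. Join each node of $U_\pm$ to a center in $B_\pm$ by an edge of weight one, with at most $r$ nodes per center.
4. After the round, add $B_\pm$ to $U_\pm$.

Information from each sign class stays inside its own set $U_\pm$. The quantity $|U_\pm|+r$ grows by a factor of at most $1+1/r$ per round, so there is room for $\tau$ rounds.

The largest Laplacian eigenvalue is at most $r+(r+1)\le3r$. For the smallest nonzero one, shift a vector $x$ to have mean zero on $O$. Writing $c(u)$ for the center of $u$, its energy is
$$\mathcal E=r\sum_{v\in O}x_v^2+\sum_{u\notin O}(x_u-x_{c(u)})^2.$$
Since $x_u^2\le2(x_u-x_{c(u)})^2+2x_{c(u)}^2$, we get $\|x\|^2\le3\mathcal E$. Hence $\lambda_2\ge1/3$, and the condition number is at most $9r\le\chi$. ∎

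### 4.5 Estimating the Invariant

Let $P(k)$ be the largest number of nodes at mutual distance at least $k$. In this subsection, $k$ ranges over powers of two with $k\le\Delta$.

**Lemma 13.** *For absolute constants $c,C>0$,*
$$c\max_kk^2P(k)\le\mathcal C(G)\le2\mathcal H(G)\le C\Big(\sum_kk\sqrt{P(k)}\Big)^2.$$
*On the square grid, $\mathcal C(G)=\Omega(n\log n)$.*

*Proof.* Fix a generalized walk. With $T_k$ the Chebyshev polynomial, let
$$p_k(z)=\frac{1-T_k(1-2z)}{2k^2z}.$$
It has degree $k-1$, and satisfies $p_k(0)=1$ and $0\le p_k(z)\le\min\{1,1/(k^2z)\}$ on $(0,1]$. Hence $\sum_kk^2p_k(z)^2\le3/z$.

The vectors $\beta_i^k=p_k(A)\beta_i$ have inner product one with $\psi$. By (4), they are orthogonal when $\rho(i,j)\ge2k-1$. Therefore
$$\sum_{k:\,2k-1\le\rho(i,j)}k^2\|\beta_i^k\|^2\le3R_{ij},\qquad \sum_{i\in I}\|\beta_i^k\|^{-2}\le1. \tag{15}$$
The second inequality is Bessel's, and holds for every $(2k-1)$-separated set $I$. Such a set contains a node with $\|\beta_i^k\|^2\ge|I|$. Taking $j$ to be another of its nodes proves the packing bound.

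The square grid splits into at most $4k^2$ such sets, so the average of $\|\beta_i^k\|^2$ is at least $n/(4k^2)$. Every node has another at distance at least $\sqrt n-1$. Averaging the first inequality of (15) over $i$ gives $\Omega(n\log n)$.

For the upper bound, choose a maximal $k$-separated set at each scale, ending with a single node. Join each point at scale $k$ to the nearest point at scale $2k$ by a path of length less than $2k$, and add conductance $P(k)^{-1/2}$ along this path. The total conductance and all effective resistances are $O(\sum_kk\sqrt{P(k)})$. The commute time is twice their product [5]. ∎

In particular, $\mathcal C(G)=\Omega(n+\Delta^2)$, and $\sqrt{\mathcal C(G)}$ is always within a factor $O(\log2\Delta)$ of $\sqrt{\mathcal H(G)}$. The table in Section 1.1 follows from these lower bounds and the standard commute times of the simple random walk. These are $O(n^2)$ on the path, $O(n\log n)$ on the square grid, and $O(n)$ for the other entries.

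### 4.6 Proofs of the Theorems

All nodes can run the centralized method of [12, 6] with one flood of rounded subgradients per step. This takes $O(\varepsilon^{-2/(1+3\nu)})$ floods. We call it the *flooding bound*.

*Proof of Theorem 1.* The upper bound is Lemma 6, since $\Delta=O(\sqrt{\mathcal C(G)})$.

For the lower bound, apply Lemma 10 with $m=\lfloor c'\sqrt{\mathcal C(G)}\,\varepsilon^{-1/(1+\nu)}\rfloor$. If $c_1$ is large enough, then
$$m\ge12n\Delta^4\qquad\text{and}\qquad 2m\ge n^{2\nu/(1-\nu)}M^2.$$
The second inequality makes the first term the minimum in (10). So the right side of (10) has order $(\sqrt{\mathcal C(G)}/m)^{1+\nu}$, which exceeds $\varepsilon$ for a small absolute $c'$. Lemma 8 gives $N_G\ge m-2\Delta\ge m/2$.

For $\nu=1$, use Lemma 11 with $q=2$ and $\tau=\Delta$, together with the flooding bound. ∎

*Proof of Theorem 2.* Apply Lemma 11 with $\tau=1$ and $q$ the largest power of two not exceeding $n$. Lemma 6, with $\mathcal C(K_n)=O(n)$, matches the first term. The flooding bound matches the second. ∎

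*Proof of Theorem 3.* The upper bounds are Lemma 6 and the flooding bound. For the lower bounds, combine Lemmas 11 and 12.

If $n\le n_\varepsilon$, take $q$ to be the largest power of two not exceeding $2n/9$. Then $q=\Theta(n)$ and $\tau=\Omega(\chi)$.

If $n\ge(n_\varepsilon+\chi)^2$, take a power of two $q\ge2$ in $[n_\varepsilon,2n_\varepsilon]$. Then $q+2r\le2\sqrt n$, so $\tau=\Omega(\chi\log n)$. ∎

## 5 Conclusion

The logarithmic cost of nonuniformity is specific to Lipschitz gradients. For every smaller Hölder exponent, the high-accuracy network factor is the square root of a generalized commute time, and it reaches $\chi\sqrt n$ when the network changes.

Our upper bounds use convex local functions, regularity of $f$ on all of $\mathbb R^d$, and exact proximal steps. Our lower bounds concern large dimension.

Three questions remain open:

- What is the crossover to the flooding bound on a general graph, for accuracies not covered by Theorem 1?
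- What is the exact logarithmic factor between the two regimes of Theorem 3?
- Is $\mathcal C(G)=\Theta(\mathcal H(G))$ for all graphs? If so, an ordinary weighted Laplacian would always give an optimal algorithm.

## References

1. Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
2. A. Belovs. Quantum walks and electric networks. arXiv:1302.3143, 2013.
3. P. Billard. Sur la convergence presque partout des séries de Fourier–Walsh des fonctions de l'espace $L^2(0,1)$. *Studia Math.* 28, 1967. P. Sjölin. An inequality of Paley and convergence a.e. of Walsh–Fourier series. *Ark. Mat.* 7, 1969.
4. A. Chambolle, T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vision* 40, 2011.
5. A. Chandra, P. Raghavan, W. Ruzzo, R. Smolensky, P. Tiwari. The electrical resistance of a graph captures its commute and cover times. STOC, 1989.
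6. O. Devolder, F. Glineur, Yu. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Math. Program.* 146, 2014.
7. C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity* 31, 2015.
8. D. Kovalev, E. Borodich, A. Gasnikov, D. Feoktistov. Lower bounds and optimal algorithms for non-smooth convex decentralized optimization over time-varying networks. arXiv:2405.18031, 2024.
9. D. Kovalev, E. Gasanov, A. Gasnikov, P. Richtárik. Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks. NeurIPS, 2021.
10. D. Kovalev, A. Kupavskii, A. Rogozin, D. Yarmoshik. On the complexity of decentralized optimization via global function parameters. *Uspekhi Mat. Nauk* 81(3), 2026.
11. G. Lan, S. Lee, Y. Zhou. Communication-efficient algorithms for decentralized and stochastic optimization. *Math. Program.* 180, 2020.
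12. A. Nemirovski, Yu. Nesterov. Optimal methods of smooth convex minimization. *USSR Comput. Math. Math. Phys.* 25, 1985.
13. Yu. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.* 9, 1998.
14. N. Nisan, A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.* 22, 1993.
15. K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. ICML, 2017.
16. K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for non-smooth distributed optimization in networks. NeurIPS, 2018.
17. D. Yarmoshik, M. Klimenko. A communication complexity lower bound for nonuniformly convex consensus optimization. arXiv:2606.12675, 2026.
18. H. Ye, L. Luo, Z. Zhou, T. Zhang. Multi-consensus decentralized accelerated gradient descent. *J. Mach. Learn. Res.* 24, 2023.
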